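# A square-root law for the bias of maximum likelihood in hidden Potts models fitted to piecewise constant images

Claude

*Autonomous unpublished manuscript*

**Abstract** Hidden Potts models are routinely fitted to images whose true labels form large regions and are not a draw from the model. We determine the behaviour of the exact, global maximum likelihood estimate in this situation. The scene is a deterministic labelling of $n$ sites of a cube in dimension $d\ge2$. Every class has a positive share, the number $\rho$ of boundary edges per site tends to zero, and relabelling $o(n)$ sites cannot appreciably shorten the boundary. The prior has free boundary and the correct number of classes. The responses follow a strongly identifiable exponential family with compact parameter set, and the likelihood ratios between classes have all moments, as for additive Gaussian white noise or Poisson counts.

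We prove that the error in the class means has exact order $\rho^{1/2}$, with an explicit deterministic leading term. For a fixed semialgebraic scene at increasing resolution the rate is $n^{-1/(2d)}$, whereas the mixture model that ignores space attains $n^{-1/2}$. The likelihood ratio statistic at the true class parameters diverges, and the fitted prior lies at phase coexistence. Averaging the responses over the fitted segmentation reduces the error to $O_p(\rho\log^2(1/\rho))$.

**Keywords** Hidden Markov random fields · Image segmentation · Maximum likelihood · Misspecification · Phase coexistence · Spatial random effects models

## 1 Introduction

Since Geman and Geman (1984) and Besag (1986), a standard way to segment an image has been to treat the class labels as a latent Markov random field. In brain imaging the fitted model supplies tissue intensities and tissue volumes as well as a segmentation (Zhang et al., 2001). Its likelihood contains two intractable sums, and much work has gone into maximizing it (Younes, 1989; Qian and Titterington, 1991; see also Carter and Calder, 2026). Zhu, Gu and Peterson (2007) did so by stochastic approximation, and also obtained standard errors.

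Their magnetic resonance example contains an anomaly. The true labels are known, and on the noisy slice the two tissue means are 809.4 and 612.8. A mixture model that ignores space estimates them as 808.6 and 604.4. The spatial model segments the slice much better, yet it gives 823.8 and 582.1, with standard errors of 2.9. This raises a question that precedes computation: what does the maximum likelihood estimate estimate when the labels are an anatomy?

Existing theory does not answer it. Comets and Gidas (1992) proved consistency when the labels are drawn from the fitted Gibbs family. Lee et al. (2025) showed that the independence likelihood of a two-component Gaussian mixture gives the rate $n^{-1/2}$ under arbitrary dependence, and studied efficiency for Ising labels. Sun et al. (2026) considered mismatched parameters within an Ising model. Results on misspecification identify the limit as a Kullback–Leibler projection, for independent data (White, 1982) and for hidden Markov chains (Douc and Moulines, 2012). Potts samples are well known not to resemble real scenes (Morris et al., 1996; Tjelmeland and Besag, 1998), but we know of no limit theorem that measures the consequence.

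We prove such a theorem for deterministic scenes with large regions, under conditions (C1)–(C4) below. Only a fraction of order $\rho$ of the sites touch a boundary, so one might expect a bias of order $\rho$. The bias is in fact of order $\rho^{1/2}$, and it arises in the interiors of the regions. For a fixed scene this means $n^{-1/4}$ in a slice and $n^{-1/6}$ in a volume, at every fixed noise level. More accurate maximization cannot remove it. Section 2 defines the model, Section 3 states the results, and Section 4 gives examples. The proofs are in the Appendix.

## 2 Spatial random effects models for a fixed scene

### 2.1 Definition of the model

Let $S=\{1,\dots,L\}^d$, with $d\ge2$ and $n=L^d$. Fix a finite symmetric set $\mathcal N\subset\mathbb Z^d\setminus\{0\}$ containing the unit vectors, and put $\nu=|\mathcal N|$. Sites $i,j\in S$ are neighbours, and form an edge, if $j-i\in\mathcal N$. This includes the usual systems with 4, 8, 6, 18 and 26 neighbours.

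Fix $M\ge2$. For $b\in\{1,\dots,M\}^S$, let $n_c(b)$ count the sites with label $c$. Let $U(b)$ count the *disagreeing* edges, whose ends have different labels. The fitted model has two parts.

(i) Given $b$, the responses $y_i\in\mathbb R$ are independent with densities $f_{\theta_{b_i}}$, where
$$f_\vartheta(y)=\exp\{\vartheta^{T}T(y)-\kappa(\vartheta)\}$$
with respect to a fixed measure. The parameter $\vartheta$ ranges over a compact set $\Theta$ in the interior of the natural parameter space. We write $m(\vartheta)$ for the mean of $T$.

(ii) The labels have the Potts distribution
$$\pi(b)\propto\exp\Big\{-\tau U(b)+\sum_c h_cn_c(b)\Big\},\tag{1}$$
where $\tau\ge0$ and $h\in\mathbb R^M$ is defined up to an additive constant.

The parameter is $\xi=(\theta,\tau,h)$. This is the segmentation model of Zhu et al. (2007) without covariates and with free boundary. Their $\tau_2$ and $\tau_1(c)$ are our $\tau$ and $h_c$.

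The data come from a deterministic scene $x\in\{1,\dots,M\}^S$. The $y_i$ are independent with densities $f_{x_i}$, where $f_c=f_{\theta_c^*}$ and $\theta_1^*,\dots,\theta_M^*$ are distinct interior points of $\Theta$. Put
$$m_c=m(\theta_c^*),\qquad \rho=U(x)/n,\qquad\lambda=\log(1/\rho),\qquad D(b)=\#\{i:b_i\ne x_i\}.$$
Limits are taken along a sequence of cubes and scenes, with everything else fixed. We assume the following.

**(C1)** $n_c(x)/n\to\alpha_c>0$ for every $c$, and $\rho\to0$.

**(C2)** Every sequence of configurations with $D(b)=o(n)$ has $U(b)\ge(1-o(1))U(x)$.

**(C3)** Each ratio $f_k/f_l$ has moments of all orders under each $f_c$.

**(C4)** For any $r\le2M$ distinct points $\vartheta_1,\dots,\vartheta_r\in\Theta$, the functions $f_{\vartheta_j}$ and the components of $Tf_{\vartheta_j}$, $j\le r$, are linearly independent.

A subset $A$ of a lattice cube $Q$ is joined to $Q\setminus A$ by at least $c_d\min(|A|,|Q\setminus A|)^{1-1/d}$ nearest-neighbour edges (Bollobás and Leader, 1991). Hence (C1) gives
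$$\sqrt n\le L^{d-1}=O(n\rho).\tag{2}$$
No other relation between $n$ and $\rho$ is assumed.

### 2.2 Examples of the conditions

*Example 1 (Normal and Poisson responses).* Let the data be $y_i\sim N(\mu_{x_i},\sigma^2)$, and fit a mean and a variance to each class, so that $T(y)=(y,y^2)^T$. The true log-likelihood ratios are linear in $y$, which gives (C3). Polynomial multiples of distinct normal densities are linearly independent, which gives (C4). The same reasoning applies to Poisson responses.

*Example 2 (Scenes with few thin features).* Call a disagreeing edge $\{i,i+v\}$ of $x$ *$k$-thick* if $x$ is constant on $i,i-v,\dots,i-2kv$ and on $i+v,\dots,i+(2k+1)v$, with all these sites in $S$. Suppose that, whenever $k=o(1/\rho)$, all but $o(n\rho)$ of the disagreeing edges are $k$-thick. Then (C2) holds.

To see this, fix $v$. The segments from $i-(k-1)v$ to $i+kv$ around the thick edges are disjoint. On each of them, either $b$ has a disagreeing edge parallel to $v$, or $b$ differs from $x$ at $k$ or more sites. Thus $U(b)\ge(1-o(1))n\rho-\nu D(b)/k$. It remains to choose $k$ with $D(b)/(n\rho)\ll k\ll1/\rho$.

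## 3 Maximum likelihood estimate

### 3.1 First-order derivatives of the log-likelihood function

Up to a term free of $\xi$, the log-likelihood is
$$\Lambda(\xi)=\log\sum_b\pi(b)\mathcal L(\theta,b),\qquad \mathcal L(\theta,b)=\prod_i\frac{f_{\theta_{b_i}}(y_i)}{f_{x_i}(y_i)}.$$
Let $\pi^y$ be the posterior distribution of $b$ at $\xi$. We write $\pi(F)$ and $\pi^y(F)$ for expectations. Then
$$\begin{aligned}\partial_{\theta_c}\Lambda&=\sum_i\pi^y(b_i=c)\{T(y_i)-m(\theta_c)\},\\ \partial_\tau\Lambda&=\pi(U)-\pi^y(U),\qquad \partial_{h_c}\Lambda=\pi^y(n_c)-\pi(n_c).\end{aligned}\tag{3}$$

Let $E_c$ denote expectation under $f_c$, and define
$$u=\theta-\theta^*,\qquad\varepsilon=e^{-\nu\tau},\qquad s_c=T-m_c,\qquad g_c=\sum_k(f_k/f_c-1).$$
The number $\varepsilon$ is the Potts weight of one isolated label. We shall compare $\Lambda$ with
$$\Psi(u,\tau)=-n\rho\,\tau-\frac12\sum_cn_c(x)\,E_c(u_c^Ts_c+\varepsilon g_c)^2 .\tag{4}$$

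Formula (4) displays the mechanism. Each true boundary edge costs $\tau$, which favours a small $\tau$. A small $\tau$ makes the model expect isolated labels that the scene does not have. A likelihood ratio has mean one, so these cost only order $n\varepsilon^2$. The two effects balance at $\varepsilon\asymp\rho^{1/2}$. The class parameters then move by order $\varepsilon$ to offset a contamination that is not there.

### 3.2 Two stages of the approximation

The first stage confines all high values of the likelihood to a small set. Put $t=(\rho\lambda)^{1/2}$, $\operatorname{osc}h=\max_ch_c-\min_ch_c$ and $\Xi=\{\xi:\Lambda(\xi)\ge-3nt^2\}$.

**Lemma 1.** *Assume (C1)–(C4). Eventually $\Lambda(\theta^*,\lambda,0)\ge-2nt^2$. There is a constant $C_0\ge1$ such that, with probability tending to one, every point of $\Xi$ belongs, after relabelling the classes, to*
$$\mathcal B=\{\xi:\ |u|\le C_0t,\ \ \varepsilon\le C_0t,\ \ \tau\le C_0\lambda,\ \ \operatorname{osc}h\le C_0t\lambda\}.$$

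The second stage evaluates the derivatives on this set.

**Lemma 2.** *Assume (C1)–(C4). Uniformly on $\mathcal B$,*
$$\pi^y(n_c)=n_c(x)+\varepsilon\{n-Mn_c(x)\}+o_p(n\rho^{1/2}).\tag{5}$$
*Uniformly on $\mathcal B\cap\{h=0\}$,*
$$\partial_\theta\Lambda=\partial_u\Psi+o_p\big(n\rho^{1/2+1/(2\nu)}\big),\qquad \partial_\tau\Lambda=\partial_\tau\Psi+o_p(n\rho+n\varepsilon^2).\tag{6}$$

The derivative in $\tau$ is the delicate one. Near the maximum, both of its terms in (3) have order $n\rho^{1/2}$, and their difference is needed to within $o(n\rho)$.

### 3.3 Convergence of the maximum likelihood estimate

Define
$$Q(v,z)=\sum_c\alpha_cE_c(v_c^Ts_c+zg_c)^2,\qquad J=\min_vQ(v,1),\qquad J_0=Q(0,1).$$
By (C4), $Q$ is positive definite. Put $I_c=E_cs_cs_c^T$. Since $E_cs_cg_c=\sum_k(m_k-m_c)$, the minimum is attained at
$$v_c^*=I_c^{-1}\sum_k(m_c-m_k).$$
The $m_c$ are distinct, so $v^*\ne0$ and $0<J<J_0$. Set
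$$\varepsilon_0=\{\rho/(\nu J)\}^{1/2}.$$

**Theorem 1** (Square-root law). *Assume (C1)–(C4). With probability tending to one, $\Lambda$ attains its global maximum. After relabelling the classes, any maximizer $\hat\xi$ satisfies*
$$m(\hat\theta_c)-m_c=\varepsilon_0\Big\{\sum_k(m_c-m_k)+o_p(1)\Big\},\tag{7}$$
$$\hat\tau=\frac1{2\nu}\log\frac{\nu J}{\rho}+o_p(1),\tag{8}$$
$$n(\hat h_c-\hat h_k)=\log(\alpha_c/\alpha_k)+o_p(1).\tag{9}$$
*Relations (7) and (8) also hold for every estimator whose log-likelihood is within $o_p(n\rho)$ of the maximum.*

By (7), the fitted means are, to first order, the true means dilated about their centroid by the factor $1+M\varepsilon_0$. By (2), this error is of larger order than $n^{-1/2}$.

The mixture submodel $\tau=0$ does attain $n^{-1/2}$. Its expected log-likelihood equals that of an independent sample from $\sum_cn_c(x)f_c/n$, and its score at that mixture has mean zero and variance $O(n)$. Condition (C4) gives identifiability and nonsingular information, so the classical argument applies. Estimating the spatial parameter therefore makes the rate worse.

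If $x$ were observed without noise, the estimate of $\tau$ would be $\lambda/\nu+O(1)$; see Section A.6. By (8), noise of any fixed level halves the leading term.

Relation (9) places the fitted prior at phase coexistence. A draw from it is an almost constant image, whose colour is $c$ with limiting probability $\alpha_c$; see Section A.1. Mastromatteo and Marsili (2011) discuss a different reason why fitted models lie near phase transitions.

The next theorem shows that the likelihood's own measure of uncertainty does not allow for the bias.

**Theorem 2.** *Assume (C1)–(C4). Then*
$$2\Big\{\sup_\xi\Lambda(\xi)-\sup_{\tau,h}\Lambda(\theta^*,\tau,h)\Big\}=\frac{U(x)}{\nu}\Big\{\log\frac{J_0}{J}+o_p(1)\Big\}.$$
*In particular, a profile likelihood region for $\theta$ with a fixed critical value has coverage tending to zero.*

The segmentation is nevertheless accurate, and it provides a repair. Let $\hat x_i$ maximize $\pi^y(b_i=\cdot)$ at $\hat\xi$. Let $\tilde m_c$ be the average of $T(y_i)$ over $\{i:\hat x_i=c\}$.

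**Theorem 3.** *Assume (C1)–(C4). At $\hat\xi$, the posterior mean volumes satisfy*
$$n^{-1}\{\pi^y(n_c)-n_c(x)\}=\varepsilon_0\{1-M\alpha_c+o_p(1)\}.$$
*On the other hand, $D(\hat x)/n=O_p(\rho\lambda)$ and $\tilde m_c-m_c=O_p(\rho\lambda^2)$.*

In ordinary mixtures, estimating from a hard classification is the biased procedure and maximum likelihood is the remedy (Bryant and Williamson, 1978). Here one classification step nearly squares the error of maximum likelihood.

## 4 Examples

### 4.1 A fixed scene at increasing resolution

Partition $[0,1]^d$ into $M$ nonempty semialgebraic regions, each contained in the closure of its interior. Boundaries made of polyhedra, ellipsoids or splines are allowed. Let $x_i$ be the index of the region containing $i/L$.

Each line is cut into a bounded number of pieces. Together with (2), this gives $\rho\asymp1/L$. Almost every line parallel to a given $v\in\mathcal N$ has only pieces of positive length. The lines with a piece shorter than $\delta$ therefore form a set whose measure tends to zero with $\delta$. This set is semialgebraic, hence Jordan measurable, so the criterion of Example 2 holds.

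Theorem 1 now gives the exact rate $n^{-1/(2d)}$. The statistic in Theorem 2 has order $n^{1-1/d}$.

### 4.2 Noisy Ising model in a growing window

Take $M=2$ in the normal case of Example 1, and let $\delta=(\mu_1-\mu_2)/\sigma$. The function $g_c$ has a Hermite expansion with coefficients $(\pm\delta)^j/j!$, and $s_c$ spans the first two terms. Hence
$$J_0=e^{\delta^2}-1,\qquad J=e^{\delta^2}-1-\delta^2-\delta^4/2 .$$
Up to $o_p(\varepsilon_0)$, relation (7) reads
$$\hat\mu_1-\mu_1=\mu_2-\hat\mu_2=\varepsilon_0(\mu_1-\mu_2),\qquad \hat\sigma_c^2-\sigma^2=-\varepsilon_0(\mu_1-\mu_2)^2.\tag{10}$$

Let the scene consist of alternating slabs of width $\ell$, with $L$ a multiple of $2\ell$. Then $\rho\asymp1/\ell$, and (C1) and (C2) hold along every sequence with $\ell\to\infty$, however fast $L$ grows. It follows that there are $c>0$ and $\ell_0$ such that the error exceeds $c\ell^{-1/2}$ with probability at least $0.99$, for all $\ell\ge\ell_0$ and all such $L$. For a fixed large width and a growing window, the estimate is therefore inconsistent.

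### 4.3 Segmentation of brain magnetic resonance images

The table gives the values reported by Zhu et al. (2007, Section 4.3) for the slice with 12% noise. Their log-variances have been converted to standard deviations.

| | White matter mean | Grey matter mean | White matter SD | Grey matter SD |
|---|---|---|---|---|
| True labels | 809.4 | 612.8 | 173.7 | 171.8 |
| Mixture model | 808.6 | 604.4 | 177.5 | 162.6 |
| Spatial model | 823.8 | 582.1 | 163.2 | 151.4 |

All four errors of the spatial fit have the signs in (10): the means move apart and both variances shrink. We compare only these signs. The slice has an irregular mask, fixed boundary labels and a folded anatomy, and its simulated intensities are not exactly those of Example 1.

## 5 Discussion

In a Potts prior, one parameter sets both the price of a boundary and the frequency of isolated labels. A scene with large regions needs boundaries and has almost no isolated labels. Maximum likelihood resolves this conflict at the expense of the class parameters. Under our conditions, class means and volumes are better read from the segmentation than from the likelihood equations.

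Several cases remain open. Unequal true normal variances violate (C3). Fixed boundary labels should change (9). Priors with higher-order cliques can penalize isolated labels separately, and we have not determined whether larger droplets then produce the same exponent. The results are asymptotic, and they do not say how small $\rho$ must be for the constants to be accurate.

## Appendix: Proofs

Inequalities are asserted for all sufficiently late members of the sequence. The constants $c,C>0$ may change from line to line.

### A.1 The prior

We use the coupling of Edwards and Sokal (1988). Given $b\sim\pi$, close every disagreeing edge, and close each other edge independently with probability $e^{-\tau}$. Given the closed edges, the open components receive independent labels. A component of size $s$ receives label $c$ with probability $e^{sh_c}/H(s)$, where $H(s)=\sum_ke^{sh_k}$.

Given the states of the other edges, an edge is closed with probability $re^{-\tau}/(re^{-\tau}+1-e^{-\tau})$. Here $r=1$ if its ends are already connected, and otherwise $r=H(s)H(s')/H(s+s')$ for the two component sizes. Chebyshev's sum inequality gives $1\le r\le M$. Therefore:

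**(P1)** For every $h$, the closed edges are stochastically dominated by independent closings with probability $\min(1,Me^{-\tau})$.

Suppose $\tau\to\infty$. The argument of Peierls (1936), applied in two-dimensional slices of $S$, shows that any two sites are connected with probability $1-o(1)$, uniformly. The number of connected ordered pairs is at most $ns$, where $s$ is now the size of the largest component. Thus $s/n\to1$ in probability, and
$$\pi(n_c)/n=E\{e^{sh_c}/H(s)\}+o(1).$$
Suppose that the left side tends to $\alpha_c>0$ for each $c$. Taking the label with the smallest $h_c$ shows that $n\operatorname{osc}h$ is bounded. We may then replace $s$ by $n$. This proves:

**(P2)** If $\tau\to\infty$ and $\pi(n_c)/n\to\alpha_c$ for all $c$, then $n(h_c-h_k)\to\log(\alpha_c/\alpha_k)$.

### A.2 Proof of Lemma 1

At $h=0$, keeping only the edges of a spanning tree bounds the normalizing factor in (1) by $M(1+Me^{-\tau})^n$. Retaining the term $b=x$ in the likelihood gives
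$$\Lambda(\theta^*,\lambda,0)\ge-n\rho\lambda-Mn\rho-\log M\ge-2nt^2.$$

*Step 1: identifiability.* This step adapts the strong identifiability argument for mixtures (Chen, 1995). For an $M\times M$ stochastic matrix $W$, let
$$\Delta(\theta,W)=\min_\sigma\max_c\{|\theta_{\sigma(c)}-\theta_c^*|+1-W_{c\sigma(c)}\},$$
where $\sigma$ ranges over permutations. Enumerate the indicators of rational intervals as $\phi_1,\phi_2,\dots$, and put $\Phi_j(\vartheta)=\int\phi_jf_\vartheta$. We claim that for some $r$ and all $(\theta,W)$,
$$\max_{c,\ j\le r}\Big|\sum_kW_{ck}\Phi_j(\theta_k)-\Phi_j(\theta_c^*)\Big|\ge\Delta(\theta,W)/r.\tag{11}$$

Otherwise, take a violating pair for each $r$ and pass to a convergent subsequence. The limit satisfies $\sum_kW_{ck}f_{\theta_k}=f_c$ for all $c$. By (C4), $W_{ck}>0$ forces $\theta_k=\theta_c^*$. After relabelling, the limit is thus $\theta^*$ together with the identity matrix.

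Now divide the violated inequalities by $\Delta$ and pass to a further subsequence. We obtain $(v,w)\ne0$ with
$$v_c^Ts_cf_c+\sum_{k\ne c}w_{ck}(f_k-f_c)=0\quad\text{for all }c.$$
This contradicts (C4).

*Step 2: testing.* We bound likelihood ratios by a test, as in Schwartz (1965). Let $W(b)_{ck}$ be the fraction of $\{i:x_i=c\}$ on which $b_i=k$. Group the configurations into classes $\mathcal C$ according to $(W(b),U(b))$. There are at most $n^C$ classes, and every prior (1) is constant on each. Thus
$$e^{\Lambda(\xi)}=\sum_{\mathcal C}\pi(\mathcal C)\bar{\mathcal L}(\theta,\mathcal C),$$
where $\bar{\mathcal L}$ is the average of $\mathcal L$ over the class. It has expectation one.

Let $A$ be the event that, for all $c$ and $j\le r$, the average of $\phi_j(y_i)$ over $\{x_i=c\}$ is within $t$ of $\Phi_j(\theta^*_c)$. Then $P(A)\to1$. The expectation of $1_A\mathcal L(\theta,b)$ is the probability of $A$ for data generated by $(\theta,b)$. By (11) and Hoeffding's inequality, this is at most $e^{-6nt^2}$ when $\Delta(\theta,W(b))\ge C_1t$, for a large constant $C_1$.

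Apply Markov's inequality to each class and each point of an $n^{-3}$-net of $\Theta^M$. The union bound is affordable because $\log n=o(nt^2)$ by (2). Moving $\theta$ to the net changes $\log\mathcal L$ by at most $Cn^{-3}\sum_i(1+|T(y_i)|)=o_p(1)$. So, with probability tending to one, $\bar{\mathcal L}\le e^{nt^2}$ everywhere, and $\bar{\mathcal L}\le e^{-4nt^2}$ wherever $\Delta>(C_1+1)t$.

For $\xi\in\Xi$ it follows that $\pi\{\Delta(\theta,W(b))\le(C_1+1)t\}\ge e^{-5nt^2}$. The minimizing permutation is determined by $\theta$, because the $\theta_c^*$ are distinct. After relabelling, $|u|\le Ct$ and
$$\pi(D\le Cnt)\ge e^{-5nt^2}.\tag{12}$$

*Step 3: consequences of (12).* At most $e^{C'nt\lambda}$ configurations have $D\le Cnt$, and each uses every label at least $cn$ times. Comparison with the most probable constant configuration gives $\pi(b)\le e^{-cn\operatorname{osc}h}$ for each of them. Hence $\operatorname{osc}h=O(t\lambda)$.

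In particular $\operatorname{osc}h\le1$. Given all other labels, $b_i\ne x_i$ then has probability at least $\varepsilon/(eM)$. So $D$ dominates a binomial variable with this success probability. If $\varepsilon/(eM)\ge2Ct$, Chernoff's bound gives $\pi(D\le Cnt)\le e^{-Cnt/4}$, contradicting (12). Hence $\varepsilon=O(t)$.

Finally, by (C2), $D\le Cnt$ implies $U\ge n\rho/2$. By (P1), this event has probability at most $(2e\nu Me^{-\tau}/\rho)^{n\rho/2}$. Comparison with (12) gives $\tau=O(\lambda)$. ∎

### A.3 Spots

In Sections A.3–A.5, bounds hold uniformly on $\mathcal B$, on an event whose probability tends to one. We write $\tilde O(a)$ for a quantity bounded by $a\rho^{-o(1)}$. On $\mathcal B$, the quantities $|u|$, $\varepsilon$ and $\operatorname{osc}h$ are $\tilde O(\rho^{1/2})$, and $\lambda/(3\nu)\le\tau\le C_0\lambda$.

The function $G=1+|T|+\max_{k,l}f_k/f_l$ has all moments. We can therefore choose $\omega=\rho^{-o(1)}$ with $E_cG1\{G>\omega\}\le\rho^3$ for every $c$. Call $i$ *wild* if $G(y_i)>\omega$, and *tame* otherwise. By Markov's inequality and the law of large numbers,
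$$\sum_{i\text{ wild}}G(y_i)\le n\rho^2,\qquad\sum_iG(y_i)^2\le Cn.\tag{13}$$

Put $\psi_i(c)=e^{h_c}f_{\theta_c}(y_i)$. The posterior is proportional to $q(b)=e^{-\tau U(b)}\prod_i\psi_i(b_i)$, and
$$\frac{\psi_i(k)}{\psi_i(c)}=\frac{f_k}{f_c}(y_i)\exp\{O(t\lambda G(y_i))\}.\tag{14}$$
At a tame site this ratio is at most $2G(y_i)$.

Fix a large integer $K$, and let $R$ be a sufficiently large multiple of $K$, depending on $\mathcal N$. Distances are in the maximum norm. Constants may now depend on $K$.

A *cluster* of $b$ is a maximal connected set with one label. A site is *small* if its cluster has at most $K$ sites. A *spot* is a connected component $V$ of the set of small sites such that:

- $|V|\le K$ and all its sites are tame;
- all neighbours of $V$ outside $V$ carry a single label, called the background.

Let $\bar b$ be obtained from $b$ by giving each spot its background label. Distinct spots are not adjacent.

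A *pattern* $\gamma$ consists of a set $V$, labels $(\gamma_i)_{i\in V}$ and a background $c$ that occur as a spot of some configuration. Its *anchor* is the lexicographically first site of $V$. Boundedly many patterns have a given anchor. If $b=c$ within distance $R$ of the anchor, then inserting $\gamma$ into $b$ makes $\gamma$ a spot. Indeed, the connected sets of $K+1$ sites that keep the neighbours of $V$ from being small are still present.

Let $e(\gamma)$ be the number of disagreeing edges that meet the spot, and put
$$w(\gamma)=e^{-\tau e(\gamma)}\prod_{i\in V}\psi_i(\gamma_i)/\psi_i(c).$$
With the sum and the product taken over the spots of $b$,
$$U(b)=U(\bar b)+\sum e(\gamma),\qquad q(b)=q(\bar b)\prod w(\gamma).\tag{15}$$
Erasing specified spots is injective. Hence distinct patterns are simultaneously spots with posterior probability at most the product of their weights.

Always $e(\gamma)\ge1$. Suppose that $V+\mathcal N\subset S$. Then $e(\gamma)=\nu$ if $|V|=1$, and $e(\gamma)\ge\nu+2$ otherwise. For the latter, each direction in $\mathcal N$ supplies an edge leaving $V$, and $V$ meets at least two lines parallel to some coordinate axis. Consequently
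$$w(\gamma)\le\rho^{1/(4\nu)}\ \text{ always},\qquad w(\gamma)=\begin{cases}\tilde O(\rho^{1/2}),&|V|=1,\\ \tilde O(\rho^{1/2+1/\nu}),&|V|\ge2,\end{cases}\ \text{ if }V+\mathcal N\subset S.\tag{16}$$

**Lemma 3.** *There is an integer $K'$, tending to infinity with $K$, with the following property. Every disagreeing edge of $\bar b$ at distance more than $R$ from the wild sites has at least $K'$ disagreeing edges of $\bar b$ within distance $R$.*

*Proof.* Neither end of such an edge is in a spot. Suppose that an end is small, and let $V$ be its component of small sites.

If $|V|>K$, take a connected union of clusters in $V$ that contains this end and has between $K$ and $2K$ sites. Every edge leaving the union is disagreeing in both $b$ and $\bar b$. The isoperimetric inequality gives $c_dK^{1-1/d}$ such edges.

If $|V|\le K$, then $V$ is tame and is not a spot. It therefore has two neighbours with different labels, neither of which is small. If neither end of the edge is small, the two ends form such a pair. In both cases, a nearby cube in $S$ of side $O(K)$ contains more than $K$ sites of each of two labels of $\bar b$. Apply the isoperimetric inequality in this cube. ∎

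Take $K$ so large that $\eta=30\nu/K'<1/2$. Call $i$ *regular* if its ball of radius $3R$ in $\mathbb Z^d$ lies in $S$, is tame, and has constant $x$. By (2) and (13), at most $Cn\rho$ sites are irregular. Let $\mathcal G$ be the set of patterns with a regular anchor $i$ and background $x_i$.

### A.4 The posterior distribution of $\bar b$

We prove that
$$\begin{gathered}\pi^y\{D(\bar b)\}\le Cn\rho\lambda,\\ (1-o(1))n\rho\le\pi^y\{U(\bar b)\}\le(1+4\eta)n\rho+Cn\varepsilon^2/\lambda .\end{gathered}\tag{17}$$

*Step 1: counting.* Let $\mathcal A_j$ be the deterministic set of configurations $a$ with $U(a)=j$ in which each disagreeing edge, with at most $n\rho^{3/2}$ exceptions, has at least $K'$ disagreeing edges within distance $R$. By Lemma 3 and (13), every $\bar b$ belongs to some $\mathcal A_j$.

Given $a\in\mathcal A_j$, mark the exceptional edges. Mark also a maximal family of other disagreeing edges whose $R$-neighbourhoods share no edge. At most $k=(j+n\rho)/K'$ edges are marked, and every disagreeing edge is within $3R$ of a mark. There are at most $(e\nu K'/\rho)^k$ choices of marks, then $2^{Ck}$ choices of disagreeing edges, and $M^{j+1}$ choices of cluster labels. Thus
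$$\log|\mathcal A_j|\le2\lambda(j+n\rho)/K'.\tag{18}$$

*Step 2: the noise.* Choose $\beta>0$ with $\int(f_kf_c)^{1/2}\le e^{-\beta}$ for $k\ne c$. Then $E\mathcal L(\theta^*,a)^{1/2}\le e^{-\beta D(a)}$. By Markov's inequality and (18), simultaneously for all $j$ and $a\in\mathcal A_j$,
$$\log\mathcal L(\theta^*,a)\le-2\beta D(a)+6\lambda(j+n\rho)/K'.$$
By (13) and (14),
$$\log\{q(a)/q(x)\}=-\tau(j-n\rho)+\log\mathcal L(\theta^*,a)+o\{D(a)+n\rho\}.$$

*Step 3: summing over spots.* Put $\Sigma=\sum_{\gamma\in\mathcal G}w(\gamma)$. If $\bar b=a$, a spot of $b$ outside $\mathcal G$ is anchored at an irregular site or at a site where $a\ne x$. So (15), (16) and $1+w\le e^w$ give
$$\sum_{b:\ \bar b=a}q(b)\le q(a)\exp[\Sigma+o\{D(a)+n\rho\}].$$

For a lower bound on the total weight, insert into $x$ any family from $\mathcal G$ whose anchors are more than $2R$ apart. The inserted patterns become spots, so distinct families give distinct configurations.

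Consider the sum of $\prod w$ over such families, admitting the patterns one at a time. Admitting $\gamma$ multiplies the sum by at least $1+w(\gamma)\{1-\sum_{\gamma'\approx\gamma}w(\gamma')\}$, where $\approx$ means that the anchors are within $2R$. Since $\log(1+z)\ge z-z^2$ for $z\ge0$,
$$\sum_bq(b)\ge q(x)\exp\Big\{\Sigma-2\sum_{\gamma\approx\gamma'}w(\gamma)w(\gamma')\Big\}.$$
Pairs of one-site patterns contribute at most $C\varepsilon^2\sum_iG(y_i)^2\le Cn\varepsilon^2$ to the double sum. By (16), the other pairs contribute $o(n\rho)$.

*Step 4: conclusion.* Combining these bounds gives, for $a\in\mathcal A_j$,
$$\pi^y(\bar b=a)\le\exp\{-\tau(j-n\rho)-\beta D(a)+7\lambda(j+n\rho)/K'+Cn\varepsilon^2\}.$$
Multiply by $\exp\{(\tau-10\lambda/K')j+\beta D(a)\}$, sum using (18), and apply Jensen's inequality. Since $10\lambda/K'\le\eta\tau$,
$$(1-\eta)\tau\,\pi^y\{U(\bar b)\}+\beta\,\pi^y\{D(\bar b)\}\le(1+\eta)\tau n\rho+Cn\varepsilon^2.$$
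This proves both upper bounds in (17), because $\varepsilon^2\le C\rho\lambda$. In particular, $D(\bar b)\le n\rho^{1/2}$ with posterior probability $1-o(1)$. Condition (C2) now gives the lower bound.

### A.5 Proof of Lemma 2

*Step 1: local posterior probabilities.* Let $i$ be regular, with $x_i=c$. Let $p_i$ be the posterior probability that $\bar b\ne x$ somewhere within distance $R$ of $i$. By (17), $\sum_ip_i\le Cn\rho\lambda$.

Let $N_i$ count the sites in the same ball at which $b\ne c$. When $\bar b=x$ on the ball, each such site is in a spot. Two such sites require two spots or a spot with several sites. Thus (16) gives
$$\pi^y(N_i\ge1)\le p_i+\tilde O(\rho^{1/2}),\qquad \pi^y(N_i\ge2)\le p_i+\tilde O(\rho^{1/2+1/\nu}).\tag{19}$$

Let $[i]$ consist of $i$ and its neighbours. For $j\in[i]$ and $k\ne c$, changing one label shows that
$$\pi^y(N_i=1,\ b_j=k)=\varepsilon\,\frac{\psi_j(k)}{\psi_j(c)}\,\pi^y(N_i=0).\tag{20}$$
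In particular,
$$\pi^y(b_i=k)=\varepsilon\,\psi_i(k)/\psi_i(c)+O(p_i)+\tilde O(\rho^{1/2+1/\nu}).\tag{21}$$

*Step 2: averaging.* Let $F_i$ be the translates of a fixed square-integrable function $F$ of the responses within distance $R$ of a site. Then
$$\sum_{i\text{ regular},\ x_i=c}F_i=n_c(x)E_cF+\tilde O(n\rho).\tag{22}$$
To prove this, first ignore the requirement of tameness. The index set is then deterministic and omits $O(n\rho)$ sites of class $c$. The sum has variance $O(n)$, and (2) applies. Restoring the requirement removes $O(n\rho^2)$ terms, whose sum is $O_p(n\rho)$ by the Cauchy–Schwarz inequality.

Summing (21), and using (14), (22) and $E_c(f_k/f_c)=1$, proves (5).

From now on let $h=0$, and put $r_i=\sum_{k\ne x_i}\psi_i(k)/\psi_i(x_i)$. Insert (21) into the first formula of (3). Irregular sites contribute $\tilde O(n\rho)$, by (13). Up to $\tilde O(n\rho^{1/2+1/\nu})$, and with sums over regular sites, we obtain
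$$\sum_{x_i=c}(1-\varepsilon r_i)\{T(y_i)-m(\theta_c)\}+\varepsilon\sum_{x_i\ne c}\frac{\psi_i(c)}{\psi_i(x_i)}\{T(y_i)-m(\theta_c)\}.$$
We have $T-m(\theta_c)=s_c-I_cu_c+O(|u|^2)$ and $E_k(s_cf_c/f_k)=0$. By (22), the expression therefore equals
$$-n_c(x)\{I_cu_c+\varepsilon E_cg_cs_c\}+\tilde O(n\rho).$$
This proves the first part of (6).

*Step 3: the posterior mean of $U$.* Let $E_\gamma$ be the set of configurations obtained by erasing $\gamma$ from those in which it is a spot. Then
$$\pi^y(\gamma\text{ is a spot})=w(\gamma)\pi^y(E_\gamma).$$
There are four kinds of pattern.

- Patterns with an irregular anchor have total weight $o(n\rho)$, by (16).
- If the anchor $i$ is regular and the background is not $x_i$, then $E_\gamma\subset\{N_i\ge2\}$. By (16) and (19), the expected number of these spots is $o(n\rho)$.
- If $\gamma\in\mathcal G$ has several sites, then $E_\gamma\supset\{N_i=0\}$. By (16) and (19), replacing $\pi^y(E_\gamma)$ by one causes a total error $o(n\rho)$.
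- If $\gamma\in\mathcal G$ has the single site $i$, then on $\{N_i\le1\}$ the event $E_\gamma$ says exactly that $b=x_i$ on $[i]$. This is because two sites cannot block all $2d$ coordinate rays from a neighbour of $i$.

In the last case, (19) and (20) give
$$\pi^y(E_\gamma)=1-\varepsilon\sum_{j\in[i]}r_j+O(p_i)+\tilde O(\rho^{1/2+1/\nu}).$$
By (15), it follows that
$$\pi^y(U)=\pi^y\{U(\bar b)\}+\nu\sum_{i\text{ regular}}\varepsilon r_i\Big(1-\varepsilon\sum_{j\in[i]}r_j\Big)+\sum_{\gamma\in\mathcal G,\,|V|\ge2}e(\gamma)w(\gamma)+o(n\rho).\tag{23}$$

*Step 4: the prior mean of $U$.* Keep the same definition of spots, and take $\psi\equiv1$. Disagreeing edges of $\bar b$ are closed in the coupling of Section A.1. By (P1), a given ball of radius $3R$ meets $K'$ closed edges with probability at most $C(Me^{-\tau})^{K'}\le\rho^2$. Lemma 3 and (13) therefore give $\pi\{U(\bar b)\}=O(n\rho^2)$. They also show that $\bar b$ is constant on the $R$-ball of a regular site with probability at least $1-\rho^2$.

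Let $N_i^c$ count the labels other than $c$ in this ball. The argument for (19), together with symmetry in the labels, gives
$$\pi(N_i^c=0)=M^{-1}+\tilde O(\rho^{1/2}),\qquad\pi(N_i^c\le1)=M^{-1}+\tilde O(\rho^{1/2+1/\nu}).$$
If $\gamma$ has anchor $i$ and background $c$, then on $E_\gamma\cap\{N_i^c\ge2\}$ we have $N_i^k\ge2$ for every $k$. This event has probability $\tilde O(\rho^{1/2+1/\nu})$.

The last two cases of Step 3 thus apply to each background, with a factor $1/M$. Summing over the backgrounds yields
$$\pi(U)=\nu\sum_{i\text{ regular}}\varepsilon(M-1)\{1-\varepsilon(\nu+1)(M-1)\}+\sum_{\gamma\in\mathcal G,\,|V|\ge2}e(\gamma)e^{-\tau e(\gamma)}+o(n\rho).\tag{24}$$

*Step 5: cancellation.* At a tame site,
$$\psi_i(k)/\psi_i(c)=(f_k/f_c)(y_i)\{1+u_k^Ts_k(y_i)-u_c^Ts_c(y_i)\}+\tilde O(\rho).$$
Hence (22) gives, for sums over regular $i$,
$$\sum_i\{r_i-(M-1)\}=-\sum_cn_c(x)E_c(g_cu_c^Ts_c)+\tilde O(n\rho),$$
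$$\sum_i\sum_{j\in[i]}\{r_ir_j-(M-1)^2\}=\sum_cn_c(x)E_cg_c^2+\tilde O(n\rho^{1/2}).$$
Only $j=i$ contributes to the second main term, by independence.

For each of the finitely many shapes and labellings with several sites, the product of likelihood ratios has mean one at $\theta^*$. By (14) and (22), the sum over anchors of this product minus one is $\tilde O(n\rho^{1/2})$. The factor $e^{-\tau e(\gamma)}$ is $\tilde O(\rho^{1/2+1/\nu})$. The last sums in (23) and (24) therefore differ by $o(n\rho)$.

Subtracting (23) from (24) gives
$$\partial_\tau\Lambda=-\pi^y\{U(\bar b)\}+\nu\varepsilon\sum_cn_c(x)E_c\{g_c(u_c^Ts_c+\varepsilon g_c)\}+o(n\rho).$$
By (17), $|\partial_\tau\Lambda-\partial_\tau\Psi|\le4\eta n\rho+o(n\rho+n\varepsilon^2)$. The left side does not depend on $K$, and $\eta\to0$ as $K\to\infty$. This proves the second part of (6). ∎

### A.6 Proofs of the theorems

*Proof of Theorem 1.* On the event of Lemma 1, $\Xi$ is nonempty and compact, so the maximum is attained.

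Take $(\theta,\tau,h)\in\Xi$ and maximize over $h$ alone. The maximizer $h'$ stays in $\Xi$. By (3) and (5), it satisfies $\pi(n_c)=\pi^y(n_c)=n\{\alpha_c+o_p(1)\}$. Property (P2) shows that $h'$ satisfies (9), uniformly. This proves (9) for $\hat\xi$.

Replacing $h'$ by zero changes $\log\pi(b)$ by at most $n\operatorname{osc}h'$, for every $b$. Hence
$$\Lambda(\theta,\tau,h)\le\Lambda(\theta,\tau,0)+O_p(1)\quad\text{uniformly on }\Xi.\tag{25}$$

Write $u=\rho^{1/2}v$ and $\varepsilon=\rho^{1/2}z$. Integrate (6) from $(v,z)=(0,1)$, first in $\tau$ and then in $\theta$. The path stays in $\mathcal B$. Uniformly on $\mathcal B\cap\{h=0\}$, we get
$$\frac{\Lambda(\theta,\tau,0)-\Lambda_0}{n\rho}=\frac{\log z}{\nu}-\frac12Q(v,z)+o_p(1)\{1+|\log z|+z^2+|v|^2\},\tag{26}$$
where $\Lambda_0$ does not depend on the parameter.

The main term is at most $C-c(|\log z|+z^2+|v|^2)$. Its unique maximum is at $z=(\nu J)^{-1/2}$, $v=zv^*$, and this point eventually lies in $\mathcal B$.

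An estimator within $o_p(n\rho)$ of the maximum lies in $\Xi$ with probability tending to one. By (25) and (26), its coordinates $(v,z)$ converge to this point. This gives (8). It also gives (7), because $m(\theta_c)-m_c=I_cu_c+O(|u|^2)$. ∎

*Proof of Theorem 2.* The maximum of the main term in (26) is $-\{1+\log(\nu J)\}/(2\nu)$. Its maximum subject to $v=0$ is the same expression with $J_0$ in place of $J$. The constrained maximum of $\Lambda$ is also attained in $\Xi$, since $(\theta^*,\lambda,0)\in\Xi$. Apply (25) and (26) to both maxima and subtract. ∎

*Proof of Theorem 3.* The formula for the volumes follows from (5) and (8).

Fix one admissible $K$. If a regular site is misclassified, then $\pi^y(b_i\ne x_i)\ge1/2$, so $p_i\ge1/4$ by (19). Thus $D(\hat x)\le Cn\rho+4\sum_ip_i\le Cn\rho\lambda$.

The statistic $T$ has an exponential moment, so $E_c|T|1\{|T|>C\lambda\}\le\rho$ for large $C$. The sum of $|T(y_i)|$ over misclassified sites is therefore $O_p(n\rho\lambda^2)$. The average of $T(y_i)$ over the true class has error $O_p(n^{-1/2})$, which is $O_p(\rho)$ by (2). These bounds give the assertion about $\tilde m_c$. ∎

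*The noise-free estimate.* The supremum of $\pi(x)$ over $(\tau,h)$ is at least $e^{-2nt^2}$, and any parameter reaching this value satisfies (12). By Step 3 of Section A.2, a maximizer exists and obeys the bounds on $(\tau,h)$ in $\mathcal B$. It solves $\pi(n_c)=n_c(x)$ and $\pi(U)=n\rho$. By (P2), its prior is within a constant factor of the prior with $h=0$. Formula (24) then gives $\varepsilon\asymp\rho$, that is, $\tau=\lambda/\nu+O(1)$.
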